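# Feature Scaling Has the Optimal Worst-Case Rademacher Exponent among All Polynomial-Size Semidefinite Relaxations of Feature Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Peleg and Meir select features by minimizing a generalization bound with a conic program, and they anticipated further algorithms of this kind with increasingly tight bounds. Their complexity term is of order $B/\sqrt n$, where $n$ is the sample size and $B$ is an $\ell_1$ norm weighted by the root mean squares of the features. We show that semidefinite relaxations of polynomial size cannot improve the exponent of $B$ in the worst case. Samples are constructed on which the sparse classifiers with bounded predictions have Rademacher complexity at most $B^{o(1)}/\sqrt n$, while every such relaxation has complexity at least $B^{1-o(1)}/\sqrt n$. The relaxation may depend arbitrarily on the patterns, but not on the labels. No hardness assumption is used. The proof rests on a general comparison theorem: if a subset of $\mathbb R^n$ has a semidefinite description of size $N$, then replacing independent signs by $O(\log^4(Nn))$-wise independent signs increases its Rademacher complexity by at most a factor $1+\eta$, for any fixed $\eta>0$. A weakly exponential lower bound for semidefinite relaxations of random 3-XOR also follows.

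**Keywords:** Feature Selection, Generalization Error Bounds, Rademacher Complexity, Semidefinite Programming, Limited Independence.

## 1. Introduction

This paper concerns the generalization bounds that a small convex program can minimize. A sample consists of patterns $x^{(1)},\dots,x^{(n)}\in\mathbb R^d$ with labels in $\{-1,1\}$, and the aim is to find a linear classifier that predicts well when most features are irrelevant. One way to do this is to choose a bound that holds uniformly over a class of classifiers and to compute its global minimum.

The GMEB algorithm of Peleg and Meir (2005) follows this plan. It gives each feature a scaling variable, and a change of variables then yields a conic program. After the scaling has been optimized, the complexity term is of order $B/\sqrt n$, where $B=\sum_j|w_j|\sqrt{v_j}$ and $v_j$ is the empirical second moment of feature $j$. The authors conclude by predicting successors that minimize tighter bounds. There is much room for these. Classifiers with $k$ features and bounded predictions have complexity $O(\sqrt{k\ln d/n})$, however large $B$ is. Their convex hull has the same complexity, so the question is whether a comparably good convex class has a *small* description.

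Earlier lower bounds address particular families of methods, such as coordinate-separable penalties (Zhang et al., 2017) and the preconditioned Lasso (Kelner et al., 2021). Others rely on hardness conjectures (Buhai et al., 2024), (Kelner et al., 2024), (Lin et al., 2026). The use of the width of a relaxation to measure its statistical cost was developed by Chandrasekaran and Jordan (2013). Unconditional lower bounds for arbitrary semidefinite programs were obtained by Lee et al. (2015), for worst-case objectives. For linear programs, stronger size bounds (Kothari et al., 2017) and bounds for random objectives (Brown-Cohen and Raghavendra, 2020) are known. Rademacher complexity is the value of a *random* objective, and we need to bound it for arbitrary *semidefinite* programs.

We prove that, in the worst case over samples, no polynomial-size semidefinite relaxation chosen independently of the labels improves the exponent in $B/\sqrt n$. This holds even when $k$ and $\ln d$ are $B^{o(1)}$. It also applies to semidefinite-representable penalties that are not derived from Rademacher complexity.

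The argument has two parts. First, we show that the Rademacher complexity of a set with a small semidefinite description cannot increase much when the signs have only limited independence. The key step approximates a smoothed function with positive semidefinite values by a low-degree polynomial with positive semidefinite values. Entropy was used for a similar purpose by Lee et al. (2015), whose work is the closest to ours. Their degree is polynomial in the inverse accuracy, whereas ours is polylogarithmic. Second, we construct samples on which very sparse classifiers, with $B$ close to $\sqrt n$, produce labelings of limited independence.

## 2. Conic background and notation

The symmetric $N\times N$ matrices are denoted by $S^N$ and the positive semidefinite (PSD) ones by $S^N_+$. The Frobenius norm is $\|\cdot\|_F$. The vector $\epsilon$ is uniform on $\{-1,1\}^n$, and $C$ denotes a sufficiently large absolute constant.

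### 2.1 Definitions

**Definition 1 (Lift)** *A nonempty set $K\subseteq\mathbb R^n$ has a lift of size $N$ if $K=\pi(\mathcal L\cap S^N_+)$ for an affine subspace $\mathcal L\subseteq S^N$ and an affine map $\pi$. The support function of $K$ is $h_K(y)=\sup_{u\in K}y^Tu$.*

This covers linear, conic quadratic and semidefinite programs with auxiliary variables. A linear inequality adds one to the size, and a quadratic cone adds at most its dimension. The coefficients are arbitrary real numbers.

**Definition 2 (Limited independence)** *A random vector $\xi\in\{-1,1\}^n$ is $r$-wise independent if every set of at most $r$ of its coordinates is uniformly distributed.*

Polynomials of degree at most $r$ then have the same expectation at $\xi$ and at $\epsilon$.

### 2.2 Functions on the cube

A scalar or matrix function on $\{-1,1\}^n$ has an expansion $F(y)=\sum_I\hat F(I)\prod_{i\in I}y_i$. The noise operator $T_\rho$ multiplies $\hat F(I)$ by $\rho^{|I|}$. An *averaging operator* has the form $(PF)(y)=\sum_zP(y,z)F(z)$ with a doubly stochastic kernel. For $0\le\rho\le1$, $T_\rho$ is an averaging operator. We write $\|F\|_2^2=\mathbf E\|F(\epsilon)\|_F^2$.

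Bonami's inequality (O'Donnell, 2014, Chapter 9) states that

$$\left(\mathbf E\|F(\epsilon)\|^4\right)^{1/2}\le\sum_I3^{|I|}\|\hat F(I)\|^2. \tag{1}$$

It passes from scalar to Euclidean-valued functions by the triangle inequality in $L_2$, applied to the sum of the squared coordinates. We also use the following maximal inequality (Boucheron et al., 2013): if $K$ is finite and its elements have Euclidean norm at most $\sqrt n$, then

$$\mathbf Eh_K(\epsilon)\le\sqrt{2n\ln|K|}. \tag{2}$$

### 2.3 Duality

The next lemma is the standard factorization of a lift (Gouveia et al., 2013), with a normalization in the manner of Briët et al. (2015).

**Lemma 3** *Suppose that $K\subseteq\mathbb R^n$ has a lift of size $N$, that $0\in K$, and that $\mathbf Eh_K(\epsilon)=1$. Then there are $\Lambda(y),Z_u\in S_+^N$, for $y\in\{-1,1\}^n$ and $u\in K$, such that*

$$h_K(y)-y^Tu=\operatorname{Tr}(\Lambda(y)Z_u),\qquad \Lambda(y)\preceq I,\qquad\|Z_u\|_F\le4nN. \tag{3}$$

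**Proof.** For $u\in K$,

$$\mathbf Eh_K(\epsilon)\ge\mathbf E\max(0,\epsilon^Tu)\ge\|u\|_\infty/2. \tag{4}$$

Hence $0\le h_K(y)-y^Tu\le4n$.

Restrict the lift to the smallest face of the cone containing $\mathcal L\cap S^N_+$. We may then assume that $\mathcal L$ contains a positive definite matrix. The affine function $h_K(y)-y^T\pi(Z)$ has infimum zero on the feasible set. By strong duality it agrees on $\mathcal L$ with $\operatorname{Tr}(\Lambda(y)Z)$ for some $\Lambda(y)\succeq0$. Let $Z_u$ be a feasible preimage of $u$.

Compress all matrices to the range of $\sum_y\Lambda(y)$, and let $\bar\Lambda$ maximize the determinant over the convex hull of the $\Lambda(y)$. Replace $\Lambda(y)$ by $\bar\Lambda^{-1/2}\Lambda(y)\bar\Lambda^{-1/2}$ and $Z_u$ by $\bar\Lambda^{1/2}Z_u\bar\Lambda^{1/2}$. The maximizer is now $I$, so first-order optimality gives $\operatorname{Tr}\Lambda(y)\le N$. Since $I$ is an average of the $\Lambda(y)$, we also have $\operatorname{Tr}Z_u\le4n$. Divide $\Lambda$ by $N$, multiply $Z_u$ by $N$, and pad with zeros. □

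## 3. The complexity bounds

We first state the general comparison theorem.

**Theorem 4** *Let $K\subseteq\mathbb R^n$ have a lift of size $N$, set $\ell=\ln(2Nn)$, and let $\xi$ be $r$-wise independent.*

*(a) If $r\ge C\ell$, then $\mathbf Eh_K(\xi)\le C\ell^2\,\mathbf Eh_K(\epsilon)$.*

*(b) If $0<\eta<1$ and $r\ge C\eta^{-3/2}\ell^4$, then $(1-\eta)\,\mathbf Eh_K(\xi)\le\mathbf Eh_K(\epsilon)$.*

The proof is given in Section 4. Its application to feature selection involves the following classes.

**Definition 5** *The prediction set of a class $\mathcal G$ of real functions is $K=\{(f(x^{(i)}))_{i\le n}:f\in\mathcal G\}$, and its Rademacher complexity is $\hat R_n(\mathcal G)=\frac1n\mathbf Eh_K(\epsilon)$. A lift of $\mathcal G$ is a lift of $K$. Set*

$$v_j=\frac1n\sum_{i=1}^n\big(x^{(i)}_j\big)^2,\qquad\|w\|_v=\sum_{j=1}^d|w_j|\sqrt{v_j}.$$

*The scaling class $\mathcal F_B$ consists of the functions $w^Tx$ with $\|w\|_v\le B$. The selection class $\mathcal F_{k,B}$ consists of those for which, in addition, $w$ has at most $k$ nonzero entries and $|w^Tx^{(i)}|\le1$ for all $i$.*

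To relate this to GMEB, write $w_j=\sigma_jw'_j$ with $\|w'\|_2\le1$. With equal hyperparameters for the two labels, the penalty in equation (7) of Peleg and Meir (2005) is a constant times $(\sqrt{a_+}+\sqrt{a_-})/\sqrt n$, where $a_++a_-=\sum_jv_j\sigma_j^2$. By the Cauchy–Schwarz inequality, the infimum of this last sum over factorizations of $w$ is $\|w\|_v^2$, as in (Grandvalet, 1998). The optimized penalty is therefore that constant times $\|w\|_v/\sqrt n$, up to a factor $\sqrt2$. The prediction set of $\mathcal F_B$ is the convex hull of at most $2d$ points, so it has a lift of size $2d$.

**Theorem 6** *For every sufficiently large $p$ there are $p$ patterns in $\{-1,0,1\}^d$ and numbers $k,B$ with*

$$d\ge p,\qquad\ln d=p^{o(1)},\qquad k=p^{o(1)},\qquad B=p^{1/2+o(1)},$$

*for which the following holds. Let the sample contain each pattern $q\ge1$ times, so that $n=pq$, and set $\Gamma=2^{\sqrt{\log_2p}}$. Then:*

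1. *$\hat R_n(\mathcal F_{k,B})\le B^{o(1)}/\sqrt n$.*
2. *$\hat R_n(\mathcal F_B)\le B^{1+o(1)}/\sqrt n$.*
3. *Every class $\mathcal G\supseteq\mathcal F_{k,B}$ with a lift of size at most $d^{\Gamma}$ satisfies $\hat R_n(\mathcal G)\ge B^{1-o(1)}/\sqrt n$.*

*The $o(1)$ terms tend to zero as $p\to\infty$, uniformly in $q$ and $\mathcal G$.*

Since $\Gamma\to\infty$, all lifts of size polynomial in $d$ are covered. The class $\mathcal G$ may contain nonlinear functions and may be designed with full knowledge of the patterns.

The conclusion does not depend on how a bound is derived. Let $\hat L(f)=\frac1n\sum_i\max(0,1-y^{(i)}f(x^{(i)}))$ be the empirical hinge loss. Let $L(f)$ be its expectation over the labels, with the patterns fixed.

**Corollary 7** *For the sample of Theorem 6, let $\Omega$ be a penalty on functions from the patterns to $[-1,1]$, chosen independently of the labels. Assume that each nonempty sublevel set of $\Omega$ has a lift of size at most $d^\Gamma$. Assume also that, when the labels are independent fair signs, with probability at least $1/2$,*

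$$L(f)\le\hat L(f)+\Omega(f)\quad\text{for all such }f. \tag{5}$$

*Then $\sup_{f\in\mathcal F_{k,B}}\Omega(f)\ge B^{1-o(1)}/\sqrt n$.*

Both results are proved in Section 5.

**Remark 8** *These are worst-case statements about a single convex class or penalty, with predictions that are affine in the variables of the program. They do not exclude gains of order $B^{o(1)}$, or larger gains on particular samples. They are not lower bounds for algorithms that rebuild their constraints from the labels or process the solution nonlinearly.*

## 4. Derivation of the comparison theorem

We will replace $\Lambda$ in (3) by a polynomial of low degree. The polynomial must be PSD at *every* point, because the support of $\xi$ may be a negligible part of the cube. Its error must also be small enough to offset the factor $4nN$.

**Theorem 9 (Positive approximation)** *Let $\Lambda:\{-1,1\}^n\to S^N$ satisfy $0\preceq\Lambda\preceq I$. Let $0<\delta<1/2$ and $a=\ln(2N/\delta)$. There are $\rho\in(0,1]$, an integer $D\ge1$ and a polynomial $S$ of degree at most $2D$, PSD at every point of the cube, such that*

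$$\|T_\rho\Lambda-S\|_2\le\delta.$$

*The parameters can be chosen to satisfy either of the following:*

*(a) $\rho\ge1/(Ca^2)$ and $D\le Ca$.*

*(b) $\rho\ge1-\eta$ and $D\le C\eta^{-3/2}a^4$, for any given $\eta\in(0,1)$.*

### 4.1 Extracting squares

The average of a square is the square of the average plus a variance. The first term is the square of a smooth function. The second is again PSD, so the same step can be applied to it. The next lemma shows that the remainders decay geometrically.

Set $\tau=e^{-10a}$ and $M=\lceil200a^2\rceil+1$. Given averaging operators $P_1,\dots,P_M$, define $R_0=\Lambda$ and

$$A_j=(R_{j-1}+\tau I)^{1/2},\qquad G_j=P_jA_j,\qquad R_j=P_j(A_j^2)-G_j^2. \tag{6}$$

Roots and squares are taken pointwise on the cube.

**Lemma 10** *We have $0\preceq A_j\preceq\sqrt2I$ and $0\preceq G_j\preceq\sqrt2I$, and*

$$\Big\|P_M\cdots P_1\Lambda-\sum_{j=1}^MP_M\cdots P_{j+1}(G_j^2)\Big\|_2\le\delta/2. \tag{7}$$

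**Proof.** First,

$$R_j(y)=\sum_zP_j(y,z)\big(A_j(z)-G_j(y)\big)^2\succeq0.$$

Since $A_j\succeq\sqrt\tau I$, all eigenvalues of $G_j$ are at least $\sqrt\tau$. Therefore

$$R_j=P_jR_{j-1}+\tau I-G_j^2\preceq P_jR_{j-1}. \tag{8}$$

By induction $0\preceq R_j\preceq I$, which gives the bounds on $A_j$ and $G_j$.

Let $g(s)=(s+\tau)\ln(1+s/\tau)-s$ and $b=\ln(1+1/\tau)$. On $[0,1]$ the function $g$ is increasing and $0\le g(s)\le bs$. The inequality $\ln x\le x-1$, at $x=\sqrt{(t+\tau)/(s+\tau)}$, gives

$$g(s)-g(t)-g'(t)(s-t)=(s+\tau)\ln\frac{s+\tau}{t+\tau}-(s-t)\ge\big(\sqrt{s+\tau}-\sqrt{t+\tau}\big)^2.$$

Let $U,V$ be PSD matrices. Apply this inequality to each pair of their eigenvalues, multiply by the squared inner product of the corresponding unit eigenvectors, and sum. The result is a form of Klein's inequality:

$$\operatorname{Tr}\big[g(U)-g(V)-g'(V)(U-V)\big]\ge\big\|(U+\tau I)^{1/2}-(V+\tau I)^{1/2}\big\|_F^2.$$

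Take $U=R_{j-1}(z)$ and $V=(P_jR_{j-1})(y)$, and average over $z$ with weights $P_j(y,z)$. The term containing $g'$ vanishes. The right side averages to at least $\operatorname{Tr}R_j(y)$, because the mean $G_j(y)$ minimizes the mean squared distance to $A_j(z)$.

Now average over $y$, and put $\Phi_j=\mathbf E\operatorname{Tr}g(R_j)$. By (8) and monotonicity of eigenvalues, $\operatorname{Tr}g(P_jR_{j-1})\ge\operatorname{Tr}g(R_j)$. We obtain

$$\Phi_{j-1}-\Phi_j\ge\mathbf E\operatorname{Tr}R_j\ge\Phi_j/b.$$

Since $\Phi_0\le Nb$ and $1\le b\le11a$,

$$\|R_M\|_2^2\le\mathbf E\operatorname{Tr}R_M\le\Phi_{M-1}\le Nb(1+1/b)^{-(M-1)}\le11aNe^{-9a}\le\delta^2/16.$$

Iterating the equality in (8) shows that the difference in (7) is $R_M-M\tau I$. Finally, $M\tau\sqrt N\le\delta/4$. □

### 4.2 Reducing the degree

**Proof of Theorem 9(a).** Set $\rho=1/(5M+1)$. Partition the coordinates at random into $J_0,\dots,J_M$. Independently, each coordinate enters $J_0$ with probability $\rho$ and each other set with probability $5\rho$.

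Let $P_j$ average over the coordinates in $J_j$, and let $P=P_M\cdots P_1$. The expectation of $P$ over the partition is $T_\rho$. In (6), the function $A_j$ is determined by $J_1,\dots,J_{j-1}$ and does not depend on the coordinates in those sets. Likewise $G_j$ does not depend on the coordinates in $J_1,\dots,J_j$. The $j$th summand in (7) is thus $P(G_j^2)$.

Write $G_j=U_j+V_j$, where $U_j$ contains the monomials having at most $D$ variables in $J_0$. Both parts are symmetric. Hence $P(U_j^2)$ is everywhere PSD and has degree at most $2D$.

Put $|V_j|=(P\|V_j\|_F^2)^{1/2}$, a function of the coordinates in $J_0$. Since $G_j^2-U_j^2=G_jV_j+V_jG_j-V_j^2$,

$$\|P(G_j^2-U_j^2)\|_F\le2\sqrt2\,|V_j|+|V_j|^2. \tag{9}$$

Regard $V_j$ as a Euclidean-valued function of the coordinates in $J_0$, with norm $|V_j|$. Its coefficient at $I$ is $\hat A_j(I)$ when $I\cap J_j=\emptyset$ and $|I\cap J_0|>D$, and is zero otherwise. By (1),

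$$\big(\mathbf E_\epsilon|V_j|^4\big)^{1/2}\le2^{-D}\sum_I\mathbf 1[I\cap J_j=\emptyset]\;6^{|I\cap J_0|}\,\|\hat A_j(I)\|_F^2. \tag{10}$$

Condition on $J_1,\dots,J_{j-1}$. This fixes $A_j$, and only sets $I$ of remaining coordinates contribute. These coordinates independently enter $J_0$ with some probability $\rho'$ and $J_j$ with probability $5\rho'$. Each element of $I$ therefore contributes the expected factor $6\rho'+(1-6\rho')=1$. The expectation of (10) over the partition is at most $2N2^{-D}$.

By Jensen's inequality, the $L_2$ norm of (9) then has expectation at most $6N2^{-D/2}$. Let $S$ be the expectation of $\sum_jP(U_j^2)$ over the partition. Lemma 10 gives

$$\|T_\rho\Lambda-S\|_2\le\delta/2+6MN2^{-D/2},$$

which is at most $\delta$ for some $D=O(a)$. □

Part (b) uses Lemma 10 with a different choice of operators, and is proved in Appendix A.

### 4.3 Proof of Theorem 4

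Both sign vectors have mean zero, so we may translate $K$ to contain the origin. If $\mathbf Eh_K(\epsilon)$ is infinite there is nothing to prove. If it is zero, then $K=\{0\}$ by (4). Otherwise scale $K$ so that it equals one.

Take $\Lambda$ from Lemma 3 and $\rho,D,S$ from Theorem 9. Let $\Pi$ be the orthogonal projection onto polynomials of degree at most $2D$, and put $\Delta=\Pi T_\rho\Lambda-S$. Since $\Pi S=S$, we have $\|\Delta\|_2\le\delta$. Apply $\Pi T_\rho$ to (3), with $u$ fixed:

$$(\Pi T_\rho h_K)(y)-\rho\,y^Tu=\operatorname{Tr}(S(y)Z_u)+\operatorname{Tr}(\Delta(y)Z_u)\ge-4nN\|\Delta(y)\|_F.$$

This holds for all $y$ and $u$. Taking the supremum over $u$ gives

$$\rho\,h_K(y)\le(\Pi T_\rho h_K)(y)+4nN\|\Delta(y)\|_F.$$

Suppose that $r\ge4D$. The first term on the right has expectation one at $\xi$. Also, $\|\Delta\|_F^2$ has degree at most $4D$, so $\mathbf E\|\Delta(\xi)\|_F\le\|\Delta\|_2$. Thus

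$$\rho\,\mathbf Eh_K(\xi)\le1+4nN\delta.$$

For (a), use Theorem 9(a) with $\delta=1/(4nN)$.

For (b), we may assume $\eta\ge1/n$, since otherwise $r>n$ and $\xi$ is uniform. Use Theorem 9(b) with $\eta/2$ in place of $\eta$ and with $\delta=\eta/(8nN)$. Then note that $(1-\eta/2)/(1+\eta/2)\ge1-\eta$. In both cases $a=O(\ell)$. □

## 5. Application to feature selection

We need sparse classifiers whose predictions have more than $\ln d$-wise independence. For the exponent to be sharp, their norms must be close to the square root of the number of patterns.

**Lemma 11** *For every sufficiently large $p$ there is a matrix $X\in\{-1,0,1\}^{p\times d}$ with distinct rows, and an $r$-wise independent $\xi\in\{-1,1\}^p$, with the following properties:*

1. *$d\ge p$, $\ln d=p^{o(1)}$ and $r\ge\Gamma^{3/2}\ln d$.*
2. *Every value of $\xi$ equals $Xw$ for some $w$ with at most $k=p^{o(1)}$ nonzero entries and $\|w\|_v\le B=p^{1/2+o(1)}$.*

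The construction is given in Appendix B.

**Proof of Theorem 6.** Use the rows of $X$ as patterns. Repeating them does not change $v$.

The predictions of $\mathcal F_{k,B}$ lie in at most $d^k$ Euclidean balls of radius $\sqrt n$ and dimension at most $k$. Each ball has a net of at most $5^k$ points at distance $\sqrt n/2$. A linear function has maximum on the ball at most twice its maximum on the net. Applying (2) to these nets, and to the vertices of the scaling class, gives

$$\hat R_n(\mathcal F_{k,B})\le2\sqrt{2k\ln(5d)/n},\qquad\hat R_n(\mathcal F_B)\le B\sqrt{2\ln(2d)/n}.$$

This proves the first two statements.

Let $K\subseteq\mathbb R^p$ be the prediction set of $\mathcal G$ on the distinct patterns. It has a lift of size $N\le d^\Gamma$. It contains every value of $\xi$, so $h_K(\xi)\ge\xi^T\xi=p$. The number $\ell=\ln(2Np)\le(\Gamma+2)\ln d$ is both $p^{o(1)}$ and $o(r)$. Theorem 4(a) gives

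$$\mathbf Eh_K(\epsilon)\ge p/(C\ell^2).$$

Let $\zeta_i$ be the sum of the $q$ signs attached to pattern $i$. Hölder's inequality and $\mathbf E\zeta_i^4\le3q^2$ give $\mathbf E|\zeta_i|\ge\sqrt{q/3}$. The vector $\zeta$ is distributed as $(\epsilon_i|\zeta_i|)_i$ with $\epsilon$ independent of $\zeta$. Jensen's inequality now yields

$$\hat R_n(\mathcal G)=\frac{\mathbf Eh_K(\zeta)}n\ge\frac{\sqrt{q/3}}{n}\cdot\frac p{C\ell^2}=\frac{\sqrt p}{\sqrt3\,C\ell^2\sqrt n}\ge\frac{B^{1-o(1)}}{\sqrt n}.\qquad\square$$

**Proof of Corollary 7.** Let $\omega$ be the supremum in question, which we may assume finite, and let $\mathcal G=\{f:\Omega(f)\le\omega\}$. The hinge loss is linear on $[-1,1]$. For fair labels, therefore,

$$Z=\sup_{f\in\mathcal G}\big(L(f)-\hat L(f)\big)=\sup_{f\in\mathcal G}\frac1n\sum_iy^{(i)}f(x^{(i)})$$

has mean $\hat R_n(\mathcal G)$. Changing one label changes $Z$ by at most $2/n$, so its variance is at most $1/n$ by the Efron–Stein inequality. By (5), $Z\le\omega$ with probability at least $1/2$. Chebyshev's inequality gives $\omega\ge\hat R_n(\mathcal G)-\sqrt{2/n}$, and Theorem 6 applies. □

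## 6. Relation to constraint satisfaction

For constant-factor approximation of problems such as Max-3-SAT, Lee et al. (2015) proved a quasi-polynomial lower bound on the size of semidefinite relaxations. Theorem 4(b) gives a weakly exponential bound for 3-XOR, which already holds on random instances.

**Corollary 12** *For every $\eta\in(0,1)$ there are an integer $\Delta$ and a number $c>0$ with the following property. Form $n=\Delta m$ monomials $\chi_i$ in $s\in\{-1,1\}^m$, each a product of three variables, with all variables drawn independently and uniformly. Let $K_0=\{(\chi_i(s))_{i\le n}:s\in\{-1,1\}^m\}$. Then $\mathbf Eh_{K_0}(\epsilon)\le\eta n$. With probability $1-o(1)$ as $m\to\infty$, every $K\supseteq K_0$ with a lift of size at most $\exp(cm^{1/4})$ satisfies $\mathbf Eh_K(\epsilon)\ge(1-\eta)n$.*

On average, then, at most a fraction $1/2+\eta/2$ of the equations $\chi_i(s)=\epsilon_i$ can be satisfied, while the relaxation reports at least $1-\eta/2$. The relaxation may depend on the monomials, and the signs enter through its objective.

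**Proof.** The first claim follows from (2) when $\Delta\ge2/\eta^2$.

A product of $j$ given monomials is constant only if its $3j$ variables can be matched in equal pairs. This has probability at most $(3j/m)^{3j/2}$. Put $\alpha=(30\Delta)^{-2}$. The probability that some nonempty product of at most $\alpha m$ monomials is constant is at most

$$\sum_{1\le j\le\alpha m}\Big(\frac{e\Delta m}j\Big)^j\Big(\frac{3j}m\Big)^{3j/2}\le\sum_{1\le j\le\alpha m}\big(15\Delta\sqrt{j/m}\big)^j=o(1).$$

Outside this event, $\xi=(\chi_i(s))_i$ is $\lfloor\alpha m\rfloor$-wise independent for uniform $s$. Since $h_K(\xi)\ge n$, Theorem 4(b) gives the result for small enough $c$. □

## 7. Summary and future work

We showed that limited independence cannot substantially increase the Rademacher complexity of a set with a small semidefinite lift. Sparse classifiers with bounded predictions do not share this property. As a result, on suitable samples, every small label-independent relaxation of feature selection pays essentially the same complexity as feature scaling.

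The number of features in our samples is subexponential but superpolynomial in $B$, and it would be useful to know whether polynomially many suffice. The optimal logarithmic exponents in Theorem 4 are also undetermined. A broader question is whether the lower bound extends to sequences of conic programs whose constraints depend on earlier solutions.

## Appendix A. Proof of Theorem 9(b)

We begin with a scalar approximation lemma. Its ingredients are known: the complex contraction is a case of the inequalities studied by Weissler (1979), and its combination with a conformal map follows Eskenazis and Ivanisvili (2020).

**Lemma 13** *Let $f:\{-1,1\}^n\to[-1,1]$ and $0<\theta<1$. For every $D$, the function $T_{1-\theta}f$ is within $\exp(-D\theta^{3/2}/3)$, in $L_4$, of a real polynomial of degree at most $D$.*

**Proof.** Consider the complex region

$$\mathcal D=\Big\{z:\Big|\arg\frac{1+z}{1-z}\Big|<\frac\pi3\Big\}=\big\{z:2|\operatorname{Im}z|<\sqrt3(1-|z|^2)\big\}.$$

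We claim that $T_z$ is a contraction of complex $L_4$ for $z\in\mathcal D$. It is enough to treat one coordinate at a time, and hence functions $\alpha+\beta y$ with $\alpha$ real. For these,

$$\mathbf E|\alpha+\beta y|^4=\alpha^4+|\beta|^4+2\alpha^2Q(\beta),\qquad Q(\beta)=2|\beta|^2+\operatorname{Re}(\beta^2).$$

On $\mathcal D$ we have $|z|<1$ and $|1-z^2|^2=(1-|z|^2)^2+4(\operatorname{Im}z)^2\le4(1-|z|^2)^2$. Therefore

$$Q(\beta)-Q(z\beta)\ge\big(2(1-|z|^2)-|1-z^2|\big)|\beta|^2\ge0,$$

which proves the claim.

Define a holomorphic map $\psi$ from the unit disc onto $\mathcal D$ by

$$\frac{1+\psi(w)}{1-\psi(w)}=\Big(\frac{1+w}{1-w}\Big)^{2/3}.$$

Regard $T_{\psi(w)}f$ as an element of the quotient of $L_4$ by the polynomials of degree at most $D$. It is holomorphic in $w$, has norm at most one, and vanishes to order at least $D+1$ at zero. By the Schwarz lemma its norm is at most $|w|^{D+1}$. The point $w\in(0,1)$ with $\psi(w)=1-\theta$ satisfies $1-w\ge(\theta/2)^{3/2}\ge\theta^{3/2}/3$. Taking the real part of a best approximation completes the proof. □

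Now apply Lemma 10 with $P_j=T_{1-\theta}$ and $\theta=\eta/M$. Then $\rho=(1-\theta)^M\ge1-\eta$. Put $\gamma=\exp(-D\theta^{3/2}/3)$.

The entries of $A_j$ are bounded by $\sqrt2$ in absolute value. Applying Lemma 13 to each entry gives a symmetric matrix polynomial $U_j$ of degree at most $D$ with

$$\big(\mathbf E\|G_j-U_j\|_F^4\big)^{1/4}\le\sqrt2N\gamma.$$

Expanding the difference of squares as in (9) gives $\|G_j^2-U_j^2\|_2\le6N^2\gamma$. The polynomial

$$S=\sum_{j=1}^MT_{1-\theta}^{\,M-j}(U_j^2)$$

is everywhere PSD and has degree at most $2D$. By (7), $\|T_\rho\Lambda-S\|_2\le\delta/2+6MN^2\gamma$. This is at most $\delta$ for some $D=O(a\theta^{-3/2})=O(\eta^{-3/2}a^4)$. □

## Appendix B. Proof of Lemma 11

Each coordinate of $\xi$ will be a parity of a random seed. Each feature will be specified by a small part of the seed, which makes $\ln d$ much smaller than $r$. The parities are then recovered as weighted sums of features. The construction uses the polynomial designs of Nisan and Wigderson (1994). The idea of computing with participants who each miss a little of the input comes from multiparty protocols such as that of Grolmusz (1994).

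### B.1 Two families of sets

Let $m=\lceil\log_2p\rceil$ and $t=\lceil\log_2m\rceil$. Let $\kappa$ be the least power of two with $\kappa\ge t^2(t+1)$. Consider the ordered tree of depth $t$ in which each internal node $\nu$ has children $\nu0,\dots,\nu m$. Its leaves are the sequences $\alpha\in\{0,\dots,m\}^t$. Write $|\alpha|$ for the sum of the entries.

There are at most $2^{t(t+1)}$ leaves. Assign to them distinct polynomials over $\mathbb F_\kappa$ of degree less than $t(t+1)$, and let $M_\alpha\subseteq\mathcal A=\mathbb F_\kappa^2$ be their graphs. Each graph has $\kappa$ elements, and two graphs share at most $\kappa/t$. Hence

$$\text{any }t+1\text{ of the sets }M_\alpha\text{ cover at least }(t+1)\kappa/2\text{ elements.} \tag{11}$$

Put $e_0=t\kappa/2$, and let $Q$ be the least power of two with $Q^{e_0}\ge p$. For large $p$ we have $Q\ge\kappa^2$. Assign to the rows $i=1,\dots,p$ distinct words $c^{(i)}\in\mathbb F_Q^{\mathcal A}$ of a Reed–Solomon code of dimension $e_0$. Two words agree in fewer than $e_0$ positions. Moreover,

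$$k_0:=(m+1)^tQ^\kappa\le2^{t(t+1)+\kappa}p^{2/t}=p^{o(1)}.$$

### B.2 The seed

Set

$$\beta=2^{-\lceil2\sqrt m\rceil},\quad h=\beta^{-\kappa^2},\quad L=100hm,\quad R=(\kappa^2h)^{\kappa^2},\quad b=2mR,\quad\lambda=Lb.$$

Then $\lambda=2^{O(t^{12}\sqrt m)}=p^{o(1)}$. The seed $s$ consists of $L$ blocks $s_l\in\mathbb F_2^b$.

For each $(a,c)\in\mathcal A\times\mathbb F_Q$ choose a set $W(a,c)\subseteq\{1,\dots,L\}$, with all memberships independent and of probability $\beta$. On row $i$, leaf $\alpha$ *sees* the blocks in $\bigcup_{a\in M_\alpha}W(a,c^{(i)}_a)$ and *misses* the others. Let $S_i$ be the set of blocks missed by at most $t$ leaves on row $i$.

For large $p$, the following hold together with positive probability:

1. Every $W(a,c)$ has at most $2\beta L$ elements.
2. Every $S_i$ is nonempty.
3. The sets $S_i$ of any $R$ distinct rows cover at least $L/2$ blocks.

By Chernoff's bound, the first fails with probability at most $\kappa^2Qe^{-\beta L/3}=o(1)$. A block lying in $W(a,c_a^{(i)})$ for all $a$ belongs to $S_i$, so the second fails with probability at most $pe^{-L/h}=o(1)$.

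For the third we use the sunflower lemma (Erdős and Rado, 1960). It states that among more than $w!(h-1)^w$ distinct sets of size $w$, there are $h$ whose pairwise intersections all coincide. Apply it to the graphs of the words $c^{(i)}$. Any $R$ rows then include $h$ rows whose words agree on a set $Y$ of positions and are pairwise different at every other position. Necessarily $|Y|<e_0$.

Fix such a group of $h$ rows and a block $l$. Suppose that $l\in W(a,c^{(i)}_a)$ for every $a\notin Y$. Then each leaf missing $l$ on row $i$ has $M_\alpha\subseteq Y$, so $l\in S_i$ by (11). These $h$ events are independent, and each has probability at least $1/h$. The group therefore covers $l$ with probability at least $1-1/e>0.6$, independently over $l$. By Hoeffding's inequality and a union bound over groups, the third property fails with probability at most $p^he^{-L/50}=o(1)$. Fix sets with all three properties.

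### B.3 Limited independence

For each row $i$ and each $l\in S_i$, choose an independent uniform linear form $\varphi_{il}$ on $\mathbb F_2^b$. Define

$$\xi_i(s)=(-1)^{\sum_{l\in S_i}\varphi_{il}(s_l)},\qquad r=\frac{LR}2=\frac\lambda{4m}.$$

For a nonempty set $I$ of rows, the character $\prod_{i\in I}\xi_i(s)$ is constant with probability $2^{-b|\bigcup_{i\in I}S_i|}$. This is at most $2^{-2m|I|}$ whenever $|I|\le r$. Indeed, use property 2 if $|I|\le R$, and property 3 otherwise.

Summing over $I$ gives at most $\sum_{j\ge1}p^{-j}<1$. We can therefore fix the forms so that all these characters are nonconstant. For uniform $s$, the vector $\xi(s)$ is then $r$-wise independent.

### B.4 A linear formula for each parity

Fix a row $i$. We attach sets of blocks $U_\nu$ and $Z_\nu$ to the tree, starting with $U_{\rm root}=S_i$. Let $\nu$ be an internal node and $l\in U_\nu$. If some leaf below $\nu$ misses $l$, put $l$ in $Z_{\nu j}$, where $\nu j$ is the last child whose subtree contains such a leaf. For every child set $U_{\nu j}=U_\nu\setminus Z_{\nu j}$. Two facts follow.

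First, every leaf in the subtree of $\nu j'$ sees all of $Z_{\nu j}$ when $j<j'$.

Second, every leaf $\alpha$ sees all of $U_\alpha$. To see this, follow a block of $U_\alpha$ along the path to $\alpha$, and count the leaves of the current subtree that miss it. The count starts at no more than $t$. While it is positive it decreases at every step, because the path avoids the last child containing such a leaf. After $t$ steps it is zero.

For bits $\mu_{i\nu}$ to be chosen below, define at each nonroot node and at each leaf

$$z_\nu=\mu_{i\nu}+\sum_{l\in Z_\nu}\varphi_{il}(s_l)\in\mathbb F_2,\qquad g_\alpha=\xi_i(s)\prod_{\nu\in{\rm path}(\alpha)}(-1)^{z_\nu}.$$

The path includes $\alpha$ and excludes the root. The sets $Z_\nu$ along it partition $S_i\setminus U_\alpha$, so $g_\alpha$ depends only on the blocks in $U_\alpha$.

Call a node *active* if $z_{\nu'}=1$ for every earlier sibling $\nu'$ of every node on its path. For a leaf $\alpha$ this imposes $|\alpha|$ conditions. By the two facts, the quantity

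$$F_\alpha(i,s)=\mathbf 1[\alpha\text{ is active}]\,g_\alpha\in\{-1,0,1\}$$

depends only on the blocks that $\alpha$ sees on row $i$.

Call the row *exceptional* for $s$ if some leaf with $|\alpha|=m$ is active. We claim that on every other row

$$\sum_{|\alpha|\le m}2^{|\alpha|}F_\alpha(i,s)=\xi_i(s). \tag{12}$$

Decreasing the last nonzero entry of an active leaf keeps it active. On a nonexceptional row, therefore, every active leaf has $|\alpha|<m$. In particular, each active internal node $\nu$ has a child with $z_{\nu j}=0$, since otherwise the leaf $(\nu,m,0,\dots,0)$ would be active.

Let $J$ be the first such index. The active children of $\nu$ are exactly $\nu0,\dots,\nu J$, and

$$\sum_{j=0}^J2^j(-1)^{z_{\nu j}}=2^J-(2^J-1)=1.$$

Apply this identity level by level, from the leaves to the root. It shows that $2^{|\alpha|}\prod_{\nu\in{\rm path}(\alpha)}(-1)^{z_\nu}$ sums to one over the active leaves, which proves (12).

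Now choose the $\mu_{i\nu}$ independently and uniformly. For fixed $s$ and $\alpha$, the number $A$ of rows on which $\alpha$ is active is binomial with mean $p2^{-|\alpha|}$. Since $\mathbf E2^A\le2^{2\mathbf EA}$, the probability that $A>2\mathbf EA+3\lambda$ is at most $2^{-3\lambda}$. There are $2^\lambda$ seeds and at most $2^\lambda$ leaves. Using $2^m\le2p$, we can fix the bits so that, for every seed and every leaf with $|\alpha|\le m$,

$$\alpha\text{ is active on at most }8\lambda p\,2^{-|\alpha|}\text{ rows.} \tag{13}$$

### B.5 The features and the weights

Create one feature for each triple $(\alpha,\omega,s')$, where $|\alpha|\le m$, $\omega\in\mathbb F_Q^{M_\alpha}$, and $s'$ is an assignment to the blocks in $\bigcup_{a\in M_\alpha}W(a,\omega_a)$. Its value on row $i$ is $F_\alpha(i,s')$ if $c^{(i)}$ restricts to $\omega$ on $M_\alpha$, and zero otherwise. This is well defined by Section B.4. Add the indicator of each row as a further feature, which also makes the rows distinct.

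By property 1, $p\le d\le p+k_02^{2\kappa\beta\lambda}$. For large $p$ it follows that

$$\log_2d\le3\kappa\beta\lambda=p^{o(1)},\qquad\frac r{\log_2d}\ge\frac1{12m\kappa\beta}\ge\Gamma^{3/2}.$$

This is the first statement of the lemma.

Given a seed $s$, put weight $2^{|\alpha|}$ on each feature $(\alpha,\omega,s')$ for which $s'$ agrees with $s$. There are at most $k_0$ such features. By (12), their weighted sum is $\xi_i(s)$ on every nonexceptional row. By (13), each contributes at most

$$2^{|\alpha|}\sqrt{8\lambda2^{-|\alpha|}}\le4\sqrt{\lambda p}$$

to $\|w\|_v$.

Also by (13), there are at most $8\lambda k_0$ exceptional rows. Correct each one with its indicator feature. The required weight has absolute value at most $1+k_02^m\le3k_0p$, and the feature has second moment $1/p$.

The resulting vector satisfies $Xw=\xi(s)$. It has at most $k=9\lambda k_0=p^{o(1)}$ nonzero entries, and

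$$\|w\|_v\le4k_0\sqrt{\lambda p}+24\lambda k_0^2\sqrt p\le B:=28\lambda k_0^2\sqrt p=p^{1/2+o(1)}.\qquad\square$$
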